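# Finite-Time Width Collapse in Gradient Descent-Based Adaptive Neural Network Control of a 3-DOF Helicopter: A Sharp Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the online training of Gaussian widths in Wang's finite-time neural controller for a 3-DOF helicopter is defined for all time. The training law, with exponent $0<p\le1$, is taken in continuous time, and its width equation is multiplied by a bounded, continuous, positive factor $\gamma(\delta)$. First, for arbitrary gains, the elevation loop is shown to be forward complete if and only if
$$\int_0^{1/2}\frac{d\delta}{\gamma(\delta)\,[\ln(1/\delta)]^{p/2}}=\infty .$$
The published choice $\gamma\equiv1$ fails this test: a narrow neuron can reach zero width in finite time. For a scalar network input, this happens on an open set of initial states. Then, the exact rate of these collapses is found, and the sampled algorithm is shown to drive a width below a multiple of the sampling period. Finally, the training law is studied with an exact residual along Wang's sinusoidal reference. From zero weights and any distinct basis functions, an arbitrarily small smooth time-dependent disturbance collapses every neuron in turn, if collapsed neurons are deleted. The estimation error then equals the disturbance.

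## I. Introduction

A radial basis function neural network (RBFNN) is a standard disturbance estimator in adaptive control. Its centers and widths are hard to choose in advance, so several designs train them online together with the weights [1]–[5].

In [4], all three kinds of parameters were tuned in a flight controller, and [5] gives a recent account of this approach. Yang and Zheng used gradient descent for a helicopter [2] and an induction motor [3]. Wang [1] replaced the gradient by its componentwise signed power, following the finite-time flows of [6], [7]. The stability proof in [1] rests on its equation (16), which asserts that the trained network attains the approximation error bound after a finite time. However, the updates divide by the widths, and nothing in that proof keeps the widths away from zero.

Degeneration of Gaussians is familiar in other settings. It occurs in mixture estimation, where the likelihood is unbounded [8]. Zuazua [9] studies parameter escape in the offline minimization of Gaussian models. Implementations guard against small widths by adding noise [10], or by reparametrizing with a positive floor [11]. To our knowledge, neither finite-time collapse under a moving input nor a necessary and sufficient condition against it has been established for online squared-error training.

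This work supplies both, for every exponent $0<p\le1$. The case $p=1$ is ordinary gradient descent. The contributions are the following.

1. For the continuous-time training law, an integral test decides exactly how much the width update must be slowed to make the elevation loop of [1] forward complete. Both differentiators and both compensation signals are retained (Theorem 1).
2. For the unmodified law, the constructed collapses have a rate that depends only on the final input speed. The sampled iteration has no width floor that is uniform in the sampling period (Theorem 2).
3. With an exact residual and the sinusoidal input of [1], no choice of distinct initial basis functions protects the unmodified flow against time-dependent disturbances. From zero weights, and with collapsed neurons deleted, its worst-case ultimate estimation error is at least that of using no network (Theorem 3).

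The main tool is a balance law that involves neither the residual nor the learning rate. For $p=1$, $\gamma\equiv1$ and a constant input, it is the conservation law associated with scale invariance, a principle developed in [12], [13]. We extend it to signed powers and moving inputs, truncate it at the Gaussian tail, and apply Osgood's classical comparison argument. Theorem 3 also uses the standard linearization test for controllability [14]. That small disturbances can cause large parameter drift is well known [15].

Section II gives the model and two standard lemmas. Section III contains the results and proofs. Section IV compares width laws and works out an explicit example, and Section V concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$. The map $\operatorname{sig}(y)^p=|y|^p\operatorname{sign}y$ acts componentwise, and $z^h$ means $\operatorname{sig}(z)^h$. The constant $C$ may change from line to line.

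## II. System Description and Preliminaries

### A. System description

Let $x_1,x_2$ be the elevation angle and rate, $x_r$ the reference, $d$ the disturbance and $f$ the network output. Substituting the controller of [1] into the elevation channel gives
$$
\begin{aligned}
\dot x_1&=x_2, & \dot x_2&=-k_2e_2-e_1+y_2-m_2z_2^h+d-f,\\
\dot y_1&=y_2, & \dot y_2&=-H(y_1-\alpha,y_2),\\
\dot\zeta_1&=\zeta_2, & \dot\zeta_2&=-H(\zeta_1-z_2,\zeta_2),\\
\dot\xi_1&=-k_1\xi_1+\xi_2+y_1-\alpha-n_1\xi_1^h,\quad & \dot\xi_2&=-k_2\xi_2-\xi_1-n_2\xi_2^h .
\end{aligned}\tag{1}
$$
Here $e_1=x_1-x_r$, $e_2=x_2-y_1$, $z_i=e_i-\xi_i$ and $\alpha=-k_1e_1+\dot x_r-m_1z_1^h$. The two differentiators use
$$H(\sigma,y)=\varepsilon^{-2}\left[a_0\sigma+a_1\operatorname{sig}(\sigma)^{r_1}+b_0\varepsilon y+b_1\operatorname{sig}(\varepsilon y)^{r_2}\right].$$
All gains and $\varepsilon$ are arbitrary positive numbers, and $h,r_1,r_2\in(0,1)$. The training residual is
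$$E=\zeta_2+k_2z_2+z_1+m_2z_2^h-n_2\xi_2^h.\tag{2}$$

The network input $X\in\mathbb R^N$ is either $x_1$ ($N=1$) or $(x_1,x_2)$ ($N=2$), and
$$f=\sum_{i=1}^M w_iq_i,\qquad q_i=\exp(-\|u_i\|^2/\delta_i^2),\qquad u_i=\mu_i-X,\qquad \delta_i>0 .$$
With the neuron index omitted, the training law is
$$
\dot w=\Lambda\operatorname{sig}(Eq)^p,\quad
\dot\mu=-\Lambda\operatorname{sig}\!\Big(\frac{Ewq\,u}{\delta^2}\Big)^{p},\quad
\dot\delta=\Lambda\gamma(\delta)\operatorname{sig}\!\Big(\frac{Ewq\|u\|^2}{\delta^3}\Big)^{p},\tag{3}
$$
where $\Lambda>0$ and $0<p\le1$. Iteration (14) of [1] is the Euler scheme of (3) with $\gamma\equiv1$, step $\tau$ and learning rate $\lambda=\Lambda\tau$.

**Assumption 1.** The functions $d(t,x_1,x_2)$, $x_r(t)$ and $\dot x_r(t)$ are smooth and bounded.

**Assumption 2.** The factor $\gamma:(0,\infty)\to(0,\infty)$ is continuous and bounded.

The loop is *forward complete* if every maximal solution exists on $[0,\infty)$. Uniqueness of solutions is not assumed. A neuron *collapses* at $T_*<\infty$ if its width tends to zero as $t\uparrow T_*$.

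Put $r=\|u\|$, $s=r/\delta$ and $c=-\Lambda\operatorname{sig}(Ewq/\delta^2)^p$. Then $q=e^{-s^2}$ and
$$\dot u=c\operatorname{sig}(u)^p-\dot X,\qquad \dot\delta=-\gamma(\delta)\,c\,r^{2p}\delta^{-p}.\tag{4}$$
We also use
$$\ell(\delta)=\ln(e+1/\delta),\qquad R(\delta)=\delta\sqrt{\ell(\delta)},\qquad I(\delta)=\int_0^\delta\frac{d\sigma}{\gamma(\sigma)\ell(\sigma)^{p/2}}.$$
These satisfy $\ell\ge1$, $e^{-\ell}\le\delta$, $-1\le\delta\ell'\le0$ and $0<R'\le\sqrt\ell$. The test in the abstract is equivalent to $I(1)=\infty$.

### B. Preliminaries

**Lemma 1** (Peano, Kamke; [16, Ch. II]). Consider a continuous vector field on an open set $O\subset\mathbb R^n$. A solution starts from every point, and every solution extends to a maximal one. A maximal solution with finite existence time leaves every compact subset of $O$. If all maximal solutions from a compact set exist on $[0,T]$, their values on $[0,T]$ lie in one compact subset of $O$.

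**Lemma 2** (Schauder [17]). A continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact.

## III. Main Results

### A. Balance law and barrier design

The lemmas of this subsection hold in every input dimension $N$.

**Lemma 3.** There is $\Psi\in C^1(\mathbb R^N)$, positive off the origin and positively homogeneous of degree $1+p$, such that
$$\nabla\Psi(u)\cdot\operatorname{sig}(u)^p=\|u\|^{2p}.\tag{5}$$

*Proof.* For $p=1$, take $\|u\|^2/2$. For $p<1$, the forward flow of $u'=-\operatorname{sig}(u)^p$ is
$$\Phi_\sigma(u)_j=\operatorname{sign}(u_j)\big(|u_j|^{1-p}-(1-p)\sigma\big)_+^{1/(1-p)} .$$
It reaches zero at $\sigma_*=\|u\|_\infty^{1-p}/(1-p)$. Define
$$\Psi(u)=\int_0^\infty\|\Phi_\sigma(u)\|^{2p}\,d\sigma .$$
Positivity is clear, and rescaling $\sigma$ gives homogeneity.

For $\sigma>0$, the map $\Phi_\sigma$ is $C^1$ and 1-Lipschitz. Replacing the integrand by $(\|\Phi_\sigma\|^2+\nu)^p-\nu^p$ therefore gives $C^1$ functions that converge to $\Psi$ as $\nu\downarrow0$. The gradients of these integrands vanish for $\sigma\ge\sigma_*$. For $\sigma<\sigma_*$ they are bounded by
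$$2p\|\Phi_\sigma(u)\|^{2p-1}\le C(\sigma_*-\sigma)^{(2p-1)/(1-p)} .$$
The exponent exceeds $-1$, so a short interval before $\sigma_*$ contributes uniformly little. On the remaining part, $\|\Phi_\sigma\|$ is bounded below and the gradients converge uniformly for bounded $u$. Hence $\Psi\in C^1$.

Differentiating $\Psi(\Phi_\sigma u)=\int_\sigma^\infty\|\Phi_{\sigma'}u\|^{2p}d\sigma'$ at $\sigma=0$ gives (5). ∎

By homogeneity, $c_1r^{1+p}\le\Psi\le c_2r^{1+p}$ with $c_1,c_2>0$, and $\|\nabla\Psi\|\le Cr^p$. Let $\Gamma(\delta)=\int_1^\delta\sigma^p\gamma(\sigma)^{-1}d\sigma$. Equations (4) and (5) yield the balance law
$$\frac{d}{dt}\big[\Gamma(\delta)+\Psi(u)\big]=-\nabla\Psi(u)\cdot\dot X.\tag{6}$$
Training thus exchanges width for distance from the input. Only motion of the input changes the total.

**Lemma 4.** Suppose $I(1)=\infty$. If $Ew$ and $\dot X$ are bounded on a finite interval $[0,T)$, then $(\mu,\delta)$ stays in a compact subset of $\mathbb R^N\times(0,\infty)$.

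*Proof.* Set $P(\delta)=c_2(2R(\delta))^{1+p}$ and
$$J=\Gamma(\delta)+\min\{\Psi(u),P(\delta)\}.$$
This function is locally Lipschitz in time. Almost everywhere, its derivative is that of an active branch of the minimum.

On the branch $\Psi\le P$ we have $r\le CR(\delta)$, so (6) gives $|\dot J|\le CR(\delta)^p$.

On the branch $\Psi\ge P$ we have $s^2\ge4\ell$, so $qs^2\le e^{-s^2/2}\le e^{-2\ell}$. Thus $|\dot\delta|\le C\gamma\delta^{-p}e^{-2p\ell}$. Since $\gamma$ is bounded and $0<P'\le C\delta^p\ell^{(1+p)/2}$,
$$|\dot J|=(\delta^p/\gamma+P')|\dot\delta|\le C\big(1+\ell^{(1+p)/2}\big)e^{-2p\ell}\le Ce^{-p\ell}\le CR(\delta)^p .$$

The function $\Gamma$ increases strictly to $+\infty$, so $\Delta=\Gamma^{-1}(J)$ is defined and $\Delta\ge\delta$. As $R$ is increasing,
$$|\dot\Delta|=\frac{\gamma(\Delta)}{\Delta^p}|\dot J|\le C\gamma(\Delta)\ell(\Delta)^{p/2}\quad\text{a.e.}$$
Separating variables and using $I(1)=\infty$ gives $\Delta\ge\Delta_0>0$ on $[0,T)$. The right side is bounded for $\Delta\ge1$, so $\Delta$ and $\delta$ are bounded above.

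Finally, $\Gamma(\delta)+P(\delta)\ge J\ge\Gamma(\Delta_0)$. As $\delta\to0$, the left side tends to $\Gamma(0+)<\Gamma(\Delta_0)$. Hence $\delta$ is bounded away from zero, and $\|\dot\mu\|\le C(qs/\delta)^p$ is bounded. ∎

The next lemma shows that the input cannot reach the center of a narrow neuron whose weight opposes the residual.

**Lemma 5.** Given $a,V>0$, there is $\delta_*>0$ with the following property. Suppose that $-Ew\ge a$ and $\|\dot X\|\le V$ on an interval starting at $0$, that $\delta(0)\le\delta_*$, and that $s(0)^2>\ell(\delta(0))/2$. Then on that interval $\delta$ decreases and
$$s^2>\frac{\ell(\delta)}2,\qquad \|\dot\mu\|\le\frac{\sqrt N\,|\dot\delta|}{\gamma s^p}\le\frac{\sqrt{2N}\,|\dot\delta|}{\gamma\,\ell^{p/2}}.\tag{7}$$

*Proof.* Here $c>0$, so $\dot\delta\le0$. Since $\sum_j|u_j|^{1+p}\ge r^{1+p}$,
$$\dot r\ge cr^p-V,\qquad cr^p\ge\Lambda(aqs/\delta)^p.\tag{8}$$
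For $\kappa\in[1/2,1)$,
$$\frac{d}{dt}(s^2-\kappa\ell)\ge\frac{2s\dot r}{\delta}+(2s^2-\kappa)\frac{|\dot\delta|}{\delta}.$$
If $\ell/2\le s^2\le\kappa\ell$, then $2s^2\ge1$ and $q/\delta\ge(e+1/\delta)^{-\kappa}/\delta$. The last expression tends to infinity as $\delta\to0$. Consequently, for $\delta$ below a threshold depending on $\kappa$,
$$\ell/2\le s^2\le\kappa\ell\quad\Longrightarrow\quad \dot r>0\ \text{ and }\ \frac{d}{dt}(s^2-\kappa\ell)>0.\tag{9}$$
Taking $\kappa=1/2$ excludes a first contact with $s^2=\ell/2$. The bound on $\dot\mu$ follows from $\|\dot\mu\|\le\sqrt N\,cr^p$ and $|\dot\delta|=\gamma cr^ps^p$. ∎

If $I(1)<\infty$, such a center can travel only a short distance before the width is exhausted. We use this to force a collapse.

Collect $t$, $X$, $w_1$ and all other states except $\mu_1,\delta_1$ in a vector $Y$. These states depend on $\mu_1,\delta_1$ only through $q_1$:
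$$\dot Y=G(Y,q_1),\qquad E=E(Y,q_1).\tag{10}$$
The next lemma uses only the continuity of $G$ and $E$ for $Y$ in an open set and $q_1\in[0,1]$.

**Lemma 6.** Suppose $I(1)<\infty$. Suppose that $Ew_1<0$ and $\dot X=v\ne0$ at $(Y,q_1)=(Y^0,0)$, and let $X^0$ be the input at $Y^0$. For every sufficiently small $T>0$ there is $\bar\delta>0$ such that the following hold, with $L=T\|v\|$.

(a) For $Y(0)=Y^0$ and each $\delta_1(0)<\bar\delta$, some initial center in $B=\{\mu:\|\mu-X^0-Tv\|\le L/2\}$ gives a solution on which neuron 1 collapses by time $T$.

(b) If $N=1$, neuron 1 collapses by time $T$ on every maximal solution with $Y(0)$ near $Y^0$, $\delta_1(0)<\bar\delta$ and $(\mu_1(0)-X^0)/(Tv)\in(1/4,1/2)$.

These solutions satisfy the hypotheses of Lemma 5.

*Proof.* Omit the index 1. Choose a closed cube $K$ centered at $Y^0$ and numbers $a>0$, $q_0\in(0,1)$ such that
$$-Ew\ge a,\qquad\|\dot X-v\|\le\|v\|/8\qquad\text{on }K\times[0,q_0].$$
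Put $V=2\|v\|$. Since $G$ is bounded on $K\times[0,1]$, for small $T$ every solution with $Y(0)$ near $Y^0$ keeps $Y$ in $K$ up to time $T$. We include $\|X(0)-X^0\|\le L/16$ in the meaning of "near". All centers in (a) and (b) then have $r(0)\ge L/8$.

Choose $\bar\delta\le\delta_*$ with
$$R(\bar\delta)\le L/8,\qquad e^{-\ell(\bar\delta)/2}<q_0,\qquad\sqrt{2N}\,I(\bar\delta)\le L/8 .$$
Initially $s^2\ge\ell$ and $q<q_0$. While $q\le q_0$, Lemma 5 applies and gives $q\le e^{-\ell(\bar\delta)/2}<q_0$. It therefore applies as long as the solution exists in $[0,T]$. In particular, $u$ never vanishes and the center travels at most $L/8$.

By Lemma 1, a maximal solution that does not exist on all of $[0,T]$ must collapse. A solution that does exist on $[0,T]$ satisfies
$$\|\mu(0)-u(T)-X^0-Tv\|\le\frac L{16}+\frac L8+\frac L8=\frac{5L}{16}.\tag{11}$$
In case (b), this gives $u(0)$ and $u(T)$ opposite signs, which is impossible. This proves (b).

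For (a), suppose that all maximal solutions with $\mu(0)\in B$ exist on $[0,T]$. By Lemma 1 they stay in one compact set. Multiply the vector field by a continuous cutoff that equals one near this set and has compact support in the state space. The resulting bounded continuous field $F$ has the same solutions from these initial states.

Let $\phi^0(m)$ be the initial state with center $m$, and let $\Pi_B$ be the projection onto $B$. For a continuous path $\phi$ on $[0,T]$, let $u_\phi$ be its center component minus its input component. The map
$$(m,\phi)\longmapsto\Big(\Pi_B\big(m-u_\phi(T)\big),\ \ \phi^0(m)+\int_0^{\,\cdot}F(\phi(t))\,dt\Big)\tag{12}$$
is continuous, and its range is relatively compact by the Arzelà–Ascoli theorem. Lemma 2 gives a fixed point, which is a solution with center $m\in B$. By (11), $m-u(T)\in B$. The projection is therefore inactive and $u(T)=0$, a contradiction. ∎

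### B. Closed-loop analysis

**Theorem 1.** Consider (1)–(3) under Assumptions 1 and 2, with any gains, any $M\ge1$, and any fixed $d$ and $x_r$. The loop is forward complete if and only if $I(1)=\infty$.

If $I(1)<\infty$, prescribe all initial values except $\mu_1(0),\delta_1(0)$, subject only to $x_2(0)\ne0$ and $E(0)w_1(0)<0$. Then, for every sufficiently small $\delta_1(0)$, some $\mu_1(0)$ gives a collapsing solution. For $N=1$, all maximal solutions from a nonempty open set of initial states collapse.

*Proof.* Let $Z\in\mathbb R^8$ be the state of (1) and $W$ the weight vector. All exponents are at most one and $|f|\le\|W\|_1$, so
$$\|\dot Z\|+\|\dot W\|+|E|\le C(1+\|Z\|+\|W\|).$$
Gronwall's inequality bounds $Z$, $W$, $E$ and $\dot X$ on finite intervals of existence. If $I(1)=\infty$, Lemma 4 confines all centers and widths to a compact set, and Lemma 1 gives forward completeness.

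If $I(1)<\infty$, the loop has the form (10), and $x_2(0)\ne0$ implies $v\neq0$. Lemma 6 gives the remaining claims. Such initial values exist because $E(0)$ can be set freely through $\zeta_2(0)$. ∎

In the *sampled loop*, the network parameters are held on $[k\tau,(k+1)\tau)$. Their next values are given by the Euler step of (3), computed from the data at $k\tau$.

**Theorem 2.** Let $\gamma\equiv1$, take initial values as in Theorem 1, and use the notation of Lemma 6.

(a) On the collapsing solutions of Lemma 6, $\dot X$ has a limit $v_*\ne0$ at the collapse time $T_*$, and
$$\delta_1(t)\sim\frac{\|v_*\|\,(T_*-t)}{\sqrt{\ln\big(1/(T_*-t)\big)}}\qquad(t\uparrow T_*).\tag{13}$$

(b) The bound $\bar\delta$ can be reduced, independently of $\tau$, so that the following holds for all small $\tau$ and each $\delta_1(0)<\bar\delta$. For some initial center in $B$, a solution of the sampled loop has $\delta_1(k)<2\|v\|\tau$ at some $k\tau\le T$. For $N=1$, this holds for every solution from the open set in Lemma 6(b).

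*Proof.* (a) Omit the index 1. The vector $Y$ converges and $q\to0$, so $v_*$ exists and $\|v_*-v\|\le\|v\|/8$. By (7), $\mu$ converges, and hence so does $r$. A positive limit of $r$ would give $|\dot\delta|\le C\delta$, which excludes collapse. Thus $r\to0$, and (7) gives
$$\Big\|u(t)-\int_t^{T_*}\dot X\Big\|\le\sqrt{2N}\,\delta(t)=\sqrt{2N}\,\frac{r(t)}{s(t)}.\tag{14}$$
As $s\to\infty$, we obtain $u(t)=(v_*+o(1))(T_*-t)$.

Fix $\kappa\in(1/2,1)$. By (9) and $r\to0$, the solution cannot remain in $\{s^2\le\kappa\ell\}$ near $T_*$, and it cannot re-enter that set. So $s^2>\kappa\ell$ eventually.

Next fix $\kappa>1$. On $\{s^2\ge\kappa\ell\}$ we have $q/\delta\le e^{-(1-1/\kappa)s^2}$, so
$$\|\dot\mu\|+s|\dot\delta|\le C(q/\delta)^ps^{2p+1}\to0 .$$
There $\delta\dot s=\dot r+s|\dot\delta|=-\|v_*\|+o(1)<0$, while $\ell(\delta(t))$ increases to infinity. The solution therefore leaves this set for good as well.

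Hence $s^2\sim\ln(1/\delta)$. Together with $r=s\delta$, this gives $\ln(1/\delta)\sim\ln(1/r)$, and (13) follows.

(b) Choose $S\ge1$ with $e^{-S^2}<q_0$. Reduce $\bar\delta$ so that
$$(S+1)\bar\delta\le L/8,\qquad\sqrt N\,\bar\delta\le L/8,\qquad\Lambda\big(ae^{-(S+2)^2}/\bar\delta\big)^p\ge V .$$
The same bound on $G$ keeps $Y$ in the cube $K$. We claim that $s(k)\ge S+1$ as long as $\delta(k)\ge V\tau$. This is true for $k=0$.

Assume it at step $k$. Throughout the next sampling interval, $q\le e^{-S^2}<q_0$ and the input moves at most $V\tau\le\delta(k)$. The update decreases $\delta$, and as in (8),
$$r(k+1)\ge r(k)+\tau c(k)r(k)^p-V\tau .$$
If $s(k)\ge S+2$, this is at least $(S+1)\delta(k)$. Otherwise $c(k)r(k)^p\ge V$, so $r(k+1)\ge r(k)$. The claim follows in both cases.

Suppose that $\delta(k)\ge V\tau$ for all $k\tau\le T$. Each step of the center is at most $\sqrt N$ times the decrease of the width, so the center travels at most $L/8$. Thus (11) holds at the last sampling instant, with right side $5L/16+V\tau<L/2$. For $N=1$, each step preserves the sign of $u$, and we obtain the same contradiction as before.

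For general $N$, replace $\delta$ by $\max\{\delta,V\tau\}$ and $Y$ by its projection onto $K$ in all right-hand sides. They become bounded and continuous. With the parameters interpolated linearly, the sampled loop is an integral equation whose integrand depends on $\phi(t)$ and $\phi(\lfloor t/\tau\rfloor\tau)$. Apply Lemma 2 to (12), with $u_\phi$ evaluated at the last sampling instant. The fixed point is a true sampled solution up to the first $k$ with $\delta(k)<V\tau$. If there were no such $k$, the projection would be inactive and $u$ would vanish at the last instant, contrary to the claim. ∎

### C. Collapse from arbitrary initial widths

Theorems 1 and 2 start from a narrow neuron. We now remove this restriction for the training law, under exact tracking and exact differentiation. Let $\gamma\equiv1$ and
$$X=x_r\ \text{ or }\ X=(x_r,\dot x_r),\qquad x_r=A\sin(\omega t+\varphi),\qquad E=d(t)-f,\tag{15}$$
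where $A>0$ and $0<\omega\ne1$. The simulation in [1] uses $A=\pi/18$, $\omega=0.3\pi$ and a time-dependent disturbance.

At $\delta=0$, a neuron's output and gradients extend by zero wherever $X\ne\mu$. We accordingly continue past a collapse by deleting the neuron.

Let $\theta$ be the vector of all network parameters, and write (3) as
$$\dot\theta=\eta\,b(t,\theta),\qquad\eta=\Lambda\operatorname{sig}(E)^p.\tag{16}$$
The field $b$ is periodic in $t$. It is smooth wherever no weight $w_i$ and no coordinate $u_{ij}$ vanishes.

**Lemma 7.** Fix $\theta$ with nonzero weights and pairwise distinct $(\mu_i,\delta_i)$. On any open interval where no $u_{ij}$ vanishes, the components of $b(\cdot,\theta)$ are linearly independent.

*Proof.* A linear relation has the form $\sum_ie^{-pQ_i}S_i=0$. Here $Q_i=\|u_i\|^2/\delta_i^2$, and $S_i$ is a linear combination of $1$, the $|u_{ij}|^p$, and $\|u_i\|^{2p}$.

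In the variable $z=e^{\mathrm i(\omega t+\varphi)}$, each $u_{ij}$ is a Laurent polynomial of degree one. Each $\|u_i\|^2$ has degree two, with leading coefficient $-A^2/4$ if $N=1$ and $A^2(\omega^2-1)/4$ if $N=2$. Continue the relation analytically to large $|z|$, avoiding the finitely many branch points. Each $S_i$ becomes a convergent series in the powers $z^{kp-n}$, with $k\in\{0,1,2\}$ and $n\ge0$. It is thus either zero or asymptotic to a nonzero multiple of a power of $z$.

For $i\ne k$, the real trigonometric polynomial $Q_i-Q_k$ is nonconstant. Indeed, equal $z^2$ coefficients force $\delta_i=\delta_k$, and the difference is then a nonconstant affine function of $X(t)$. Along a generic ray, every $\operatorname{Re}(Q_i-Q_k)$ therefore tends to $\pm\infty$ at least linearly in $|z|$. One nonzero term of the relation would dominate all others, so every $S_i$ is zero.

Within $S_i$, only $\|u_i\|^{2p}$ grows like $|z|^{2p}$, so its coefficient vanishes. For $p=1$, the remaining functions are plainly independent. For $p<1$, one circuit around infinity multiplies each $u_{ij}^p$ by $e^{2\pi\mathrm ip}\ne1$, so the constant term vanishes. The last coefficients vanish because no $u_{ij}$ is identically zero and, for $N=2$, the ratio $u_{i1}/u_{i2}$ is nonconstant. ∎

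**Theorem 3.** Consider (3) and (15) with $\gamma\equiv1$, any $0<p\le1$, any $\Lambda>0$ and any $M\ge1$, with collapsed neurons deleted. For every initial network with pairwise distinct $(\mu_i,\delta_i)$ and every $\rho>0$, there is $d\in C^\infty[0,\infty)$ such that:

1. $|d(t)|\le\|W(0)\|_1+\rho$ for all $t$;
2. the solution is unique, and its $M$ neurons collapse one after another in finite time;
3. $E(t)=d(t)=\rho$ for all large $t$.

*Proof.* We construct $E$ and $\theta$, and then set $d=f+E$. Let $\Theta$ be the open set of parameters with nonzero weights, distinct $(\mu_i,\delta_i)$ and $\|W\|_1<\|W(0)\|_1+\rho/2$. Its connected components are the sign patterns of $W$, because configurations of distinct points in $\mathbb R^N\times(0,\infty)$ form a connected set. Until the last collapse we keep this weight bound and $|E|\le\rho/2$, which gives the bound on $d$.

A *bump* equals $\exp\{-1/[(t-t')(t''-t)]\}$ on an interval $(t',t'')$ and zero elsewhere. Its positive powers are smooth. Hence $E$ is smooth whenever $\eta$ is a linear combination of disjoint bumps.

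*Step 1: entering $\Theta$.* If some weights are zero, let $\eta$ be a small positive multiple of a bump on whose support no $u_{ij}$ vanishes. Take any solution of (16). The zero weights become positive and comparable to $\int_{t'}^t\eta$, and $\theta$ enters $\Theta$.

This solution is smooth at $t'$. To see this, put $\sigma=t-t'$. Every derivative of $\eta$ is $O(\sigma^{-n}\eta)$ for some $n$, and $\int_{t'}^t\eta\ge C^{-1}\sigma^2\eta$. Suppose the first $k$ derivatives of $\theta$ have bounds of the form $O(\sigma^{-n}\eta)$. Then the ratios $w_i^{(j)}/w_i$, $j\le k$, grow at most like powers of $1/\sigma$, and so do the first $k$ time derivatives of $b(t,\theta(t))$. By (16), $\theta^{(k+1)}$ has a bound of the same form. Thus all derivatives of $\theta$ tend to zero at $t'$.

*Step 2: moving within $\Theta$.* Fix $\bar\theta\in\Theta$. By Lemma 7, there are $M(N+2)$ instants inside one period, away from the zeros of the $u_{ij}$, at which the vectors $b(t,\bar\theta)$ form a basis. Take short disjoint bumps $\beta_k$ around them, and set $\eta=\sum_k\nu_k\beta_k$.

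The state after one period is a smooth function of $(\theta,\nu)$ near $(\bar\theta,0)$, and equals $\theta$ when $\nu=0$. Its derivative in $\nu$ at $(\bar\theta,0)$ has the independent columns $\int\beta_kb(t,\bar\theta)\,dt$. By the inverse function theorem, any two points close enough to $\bar\theta$ can be joined in one period, within $\Theta$ and with $|E|\le\rho/2$. By connectedness, any two points of $\Theta$ with the same sign pattern can be joined in finitely many periods.

*Step 3: collapsing one neuron.* Choose a phase $t_1$ at which every component of $v=\dot X(t_1)$ is nonzero. Choose weights with the current signs and $\|W\|_1<\rho/8$. Give neurons $2,\dots,M$ distinct centers whose coordinates all exceed $\max\|X\|+1$. Set $d\equiv-(\rho/4)\operatorname{sign}w_1$. Then $Ew_1<0$ and $|E|<\rho/2$.

Apply Lemma 6(a) from time $t_1$, with $K$ small enough to preserve these strict conditions. It supplies a center, a width and a collapsing solution. Inequality (14) holds for it by the same proof. For small $T$ and small initial width, (7) and (14) make $u_1(t)/(T_*-t)$ uniformly close to $v$. So no $u_{ij}$ vanishes before the collapse.

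Near $t_1$ the equations are smooth, and the solution extends slightly backward. On a short interval before $t_1$, multiply its residual by a cutoff that rises from zero to one and has smooth positive powers. Solving (16) backward with this residual gives a resting point $\theta^-\in\Theta$ with the current sign pattern. Reach $\theta^-$ by Step 2, and append the collapsing solution, shifted by a whole number of periods.

*Step 4: repeating.* Delete the collapsed neuron, keeping $d$ constant across $T_*$. The equations of the remaining neurons are smooth there. Cut the residual off to zero as in Step 3, now forward in time, and repeat with $M-1$ neurons. After the last deletion $f\equiv0$, and we let $d$ increase smoothly to $\rho$.

*Step 5: uniqueness.* Let $\hat\theta$ be any solution for the constructed $d$, with $\hat\theta(t_0)=\theta(t_0)$. On a short interval after $t_0$,
$$|\eta|\,\|b(t,\hat\theta)-b(t,\theta)\|\le\psi(t)\|\hat\theta-\theta\|\tag{17}$$
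for an integrable $\psi$. This is immediate if $\eta$ vanishes near $t_0$ or $b$ is smooth near $(t_0,\theta(t_0))$. The only other case is $t_0=t'$ in Step 1. There we use
$$|\operatorname{sig}(\hat w)^p-w^p|\le2w^{p-1}|\hat w-w|\qquad(w>0),$$
and the integrability of $\eta w^{p-1}\le C\dot ww^{p-1}$.

Each component of $b$ has the sign of the corresponding component of $\nabla_\theta f$. Hence $\nabla_\theta f\cdot b\ge\sum_iq_i^{1+p}\ge g>0$ locally. Put $D=\hat E-E=f(X,\theta)-f(X,\hat\theta)$, which has the sign of $\hat\eta-\eta$. From
$$\dot{\hat\theta}-\dot\theta=(\hat\eta-\eta)\,b(t,\hat\theta)+\eta\,[b(t,\hat\theta)-b(t,\theta)]\tag{18}$$
and (17), we obtain
$$\frac{d}{dt}|D|\le-g|\hat\eta-\eta|+C(1+\psi)\|\hat\theta-\theta\|\quad\text{a.e.}$$
Integration bounds $\int_{t_0}^t|\hat\eta-\eta|$ by $C\int_{t_0}^t(1+\psi)\|\hat\theta-\theta\|$. By (18), the same bound holds for $\|\hat\theta(t)-\theta(t)\|$. Gronwall's inequality gives $\hat\theta=\theta$. ∎

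*Remark 1.* One wide neuron approximates the final constant disturbance arbitrarily well on the orbit. Yet from zero weights, the ultimate error in Theorem 3 equals $\sup|d|$. For this flow, an estimate such as [1, Eq. (16)] therefore cannot hold for all smooth time-dependent disturbances with a bound below the disturbance amplitude.

*Remark 2.* Collapse is a failure of the estimator, and the plant state stays bounded up to $T_*$. Forward completeness in Theorem 1 does not assert ultimate boundedness. For $N=2$, we prove that collapsing initial states exist, not that they form an open set.

## IV. Comparative Examples

We first compare width laws. Applying the signed-power rule to a parameter $\vartheta(\delta)$ instead of $\delta$ gives (3) with $\gamma=|\vartheta'|^{-(1+p)}$. For laws that satisfy Assumption 2 and have the stated form near $\delta=0$, Theorem 1 gives the following.

| Width law near $\delta=0$ | Forward complete |
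|---|---|
| Train $\delta$ directly, as in [1] | never |
| $\gamma=\delta^\kappa$, $\kappa\ge0$ | if and only if $\kappa\ge1$ |
| $\gamma=\delta\,[\ln(1/\delta)]^\beta$ | if and only if $\beta\le1-p/2$ |
| Train $\delta^k$, $0<k\le1$ | if and only if $k\le p/(1+p)$ |
| Train $\ln\delta$ | always |

For the exponent $p=0.6$ used in [1], the thresholds are $\beta=0.7$ and $k=3/8$. The direct estimate $|\dot\delta|\le C\gamma\delta^{-p}$ would certify only $\kappa\ge1+p$. The balance law closes the gap to $\kappa=1$.

Next, collapse does not require extreme initial values. Take the training law with $N=M=1$, $\gamma\equiv1$, $p=0.6$, $X=0.16t$ and $E=1-f$. Start from
$$w(0)=-1,\qquad\mu(0)=0.3,\qquad\delta(0)=0.1 .$$
We show that for every $\Lambda\ge1/3$ the neuron collapses at a time $T_*\in(2.07,\,2.29)$.

By (3), $|w|^p|\dot w|=\delta^p|\dot\delta|/s^{2p}$. While $s\ge2$, this gives $|w|^{1.6}\ge1-0.1^{1.6}/2^{1.2}$, so $w\le-0.98$ and $E\ge1$. At $s=2$,
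$$\dot\mu\ge\tfrac13\big(0.98\cdot20e^{-4}\big)^{0.6}>0.16,$$
so $s$ increases there and $s\ge2$ persists. The center therefore travels at most $0.1/2^{0.6}<0.066$. Since $u$ stays positive, collapse occurs by time $0.366/0.16<2.29$.

In the other direction, (6) shows that $(r^{1.6}+\delta^{1.6})^{1/1.6}$ decreases at a rate of at most $0.16$. It starts above $0.3313$ and vanishes at collapse, so $T_*>2.07$.

## V. Conclusion

For $0<p\le1$ and a bounded, continuous, positive width factor $\gamma$, the continuous-time elevation loop is forward complete exactly when the integral of $1/(\gamma(\delta)[\ln(1/\delta)]^{p/2})$ diverges at zero. The unmodified law fails this test for every choice of gains and learning rate. Its sampled version has no width floor that is uniform in the sampling period. With an exact residual and the sinusoidal input (15), an arbitrarily small disturbance can remove every neuron of a network started from zero weights and distinct basis functions. Slowing the width update in proportion to the width near zero is enough to exclude collapse, and no smaller power of the width suffices.
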